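# A Short Proof of Consistency for Adaptively Selected Knots in Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Jiang and Liu (2022) choose the knots of a varying coefficient model by penalized likelihood, using segments of at least $n^\alpha$ observations. They state that the knots locate the change points and turning points of the coefficients to within $n^{-\gamma}$ for every $\gamma<1-\alpha$. This article gives a short analysis based on two comparisons of segmentations, Chebyshev's inequality and a chi-square tail bound. The statements as printed are false, so the article also determines how much of them holds. The change point theorem is proved on the whole stated range when $\alpha\ge 2/3$ or when all changes are jumps. For continuous piece-wise linear coefficients, it holds within that range if and only if $\gamma<1/3$. Turning points are always located consistently, but continuity alone guarantees no rate.

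## 1 Introduction

The varying coefficient model (Hastie and Tibshirani, 1993) lets the coefficients of a linear regression depend on a conditioner $u$:
$$y=\beta(u)^TX+\epsilon .$$
A spline fit of $\beta$ requires a choice of knots. Wang, Jiang and Liu (2022), henceforth WJL, take them from a penalized piece-wise linear fit with a separate error variance on each segment, extending the criterion of Wang, Jiang and Liu (2017). Their main result, Theorem 2, asserts that the procedure recovers the number and positions of the change points of a piece-wise linear $\beta$. Their Theorem 1 asserts that it finds the turning points of any continuous $\beta$. The arXiv text contains no proofs. I have not seen the later journal version or any supplement, and all remarks about WJL refer to the arXiv text.

Three lines of earlier work are relevant. The first is penalized segmentation, where bounding the number of changes by comparison with the true segmentation goes back to Yao (1988). Wang, Yu and Rinaldo (2020) treat changes in mean by splitting and merging fitted segments, with separate cases according to how many true changes a segment contains. The result closest to ours is that of Yu, Chatterjee and Xu (2022). For penalized least squares with $X=1$ and an equally spaced design, they obtain the rates $\log n/n$ at a jump and $(\log n/n)^{1/3}$ at a kink. Recent consistency results for piece-wise linear signals include Fryzlewicz (2026) and Do, Do and McKinley (2026). The second line detects kinks with contrast vectors orthogonal to linear trends (Baranowski, Chen and Fryzlewicz, 2019). I borrow this idea, with the piece-wise linear wavelets of Alpert (1993) as contrasts. The third is threshold regression, where Hidalgo, Lee and Seo (2019) show that least squares without a continuity constraint locates a kink at the exact rate $n^{-1/3}$. My first counterexample transfers their phenomenon to the WJL criterion.

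In this paper, both theorems are derived, in corrected form, from two lemmas. The simplification is that localization is decided on a single nonrandom window, whichever fitted segment contains it. The proof therefore needs no case analysis of fitted segments, no preliminary consistency result, no uniform control of design matrices and no prior bound on the number of knots. Jumps, kinks and smooth extrema differ only in the value of one integral. Section 2 states the results, and Section 3 shows that the corrections are necessary. The complete proof of the two theorems is in Appendices A.1–A.3.

## 2 Adaptive knots selection and its consistency

### 2.1 Knots selection by penalized likelihood

Let $(X_i,u_i,y_i)$, $i=1,\ldots,n$, be independent observations from the model. Throughout, $X\in\mathbf R^p$ and $\beta$ are bounded, $u\sim\mathrm{Unif}(0,1)$, $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$, and $X,u,\epsilon$ are independent.

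The matrix $\Sigma=E(XX^T)$ is taken to be nonsingular. WJL leave this implicit, but without it a change in $\beta$ may have no effect on the data. If $\Sigma$ is singular and the columns of $\Gamma$ are an orthonormal basis of its range, the results apply to the predictor $\Gamma^TX$ and the identifiable coefficient $\Gamma^T\beta$.

For a set $s$ of observations, let $R(s)$ be the residual sum of squares from regressing $y_i$ on $(X_i,u_iX_i)$ over $s$, and put $\hat\sigma_s^2=R(s)/|s|$. Fix $0<\alpha<1$ and let $m=\lceil n^\alpha\rceil$. An *admissible scheme* $S$ divides the sample, ordered by $u$, into segments of at least $m$ consecutive observations. The selected scheme minimizes
$$\mathcal L(S)=\sum_{s\in S}|s|\log\hat\sigma_s^2+\lambda_0|S|\log n \tag{1}$$
over admissible schemes, with ties broken by a fixed ordering. Its knots $d_1<\cdots<d_L$ are the midpoints of the gaps between neighboring segments. Once $m>2p$, all the $\hat\sigma_s^2$ are almost surely positive.

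WJL print the minimum size as $n^{-\alpha}$. That would admit one-point segments and make the minimum of (1) equal to $-\infty$. Their remark that up to $n^{1-\alpha}$ knots can be selected shows that $n^\alpha$ is intended.

### 2.2 Theoretical properties of the knots

**Definition 1.** Let $0=c_0<c_1<\cdots<c_K<c_{K+1}=1$. Following WJL, $c_1,\ldots,c_K$ are *turning points* if, whenever $c_{k-1}<t_1<t_2<c_k<t_3<t_4<c_{k+1}$, some coefficient $\beta_j$ has increments of strictly opposite signs over $[t_1,t_2]$ and $[t_3,t_4]$. Say further that $c_k$ has *order* $q>0$ if, for some $j$ and some $a\ne0$,
$$\beta_j(c_k+t)+\beta_j(c_k-t)-2\beta_j(c_k)=\{a+o(1)\}t^q,\qquad t\downarrow0 .$$

**Theorem 1.** *Let $\beta$ be continuous with turning points $c_1,\ldots,c_K$, and let $\lambda_0>0$. For every $\delta>0$,*
$$\mathrm{pr}\Big(L\ge K,\ \max_k\min_l|d_l-c_k|<\delta\Big)\to1 .$$
*If each $c_k$ has an order at most $q$, then $\delta$ may be replaced by $n^{-\gamma}$ for any $0<\gamma<\min\{1-\alpha,\,1/(2q+1)\}$.*

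A corner has order 1, and an extremum with $\beta_j''(c_k)\neq0$ has order 2. For such points the whole range $\gamma<1-\alpha$ is available as soon as $\alpha\ge4/5$.

Now suppose that $\beta$ is linear on each interval $(c_{k-1},c_k)$, with different linear functions on neighboring intervals. The $c_k$ are then its *change points*. A change point is a *kink* if $\beta$ is continuous there, and a *jump* if the one-sided limits differ.

**Theorem 2.** *Let $\beta$ be piece-wise linear with change points $c_1,\ldots,c_K$, and let $\lambda_0>19(K+2)$. Let $0<\gamma<1-\alpha$, and assume also $\gamma<1/3$ unless every change point is a jump. Then*
$$\mathrm{pr}\Big(L=K,\ \max_k|d_k-c_k|<n^{-\gamma}\Big)\to1 .$$

This is the conclusion of WJL's Theorem 2, with an explicit penalty. The condition $\gamma<1/3$ is automatic when $\alpha\ge2/3$, and Section 3.1 shows that it cannot be weakened for any smaller $\alpha$.

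### 2.3 Two bounds for the selected knots

On $[-1,1]$ define
$$\psi_0(t)=\operatorname{sgn}(t)(2-3|t|),\qquad \psi_1(t)=1-2|t| .$$
Parity and the identities $\int_0^1t(2-3t)\,dt=\int_0^1(1-2t)\,dt=0$ show that $1,t,\psi_0,\psi_1$ are orthogonal. They therefore form a basis of the functions that are linear on each half of $[-1,1]$. The departure of $\beta$ from linearity on $[c-h,c+h]$ is measured by
$$\theta_r(c,h)=\int_{-1}^1\psi_r(t)\,\beta(c+ht)\,dt,\qquad r=0,1 .$$

The first lemma places a knot wherever this departure is large.

**Lemma 1.** *Fix $\lambda_0>0$, $r\in\{0,1\}$ and $c$. Let $h=h_n>0$ be nonrandom, with $[c-2h,c+2h]\subset[0,1]$. If*
$$\frac{nh}{m}\to\infty\qquad\text{and}\qquad\frac{nh\,\|\theta_r(c,h)\|^2}{\log^2n}\to\infty, \tag{2}$$
*then $(c-2h,c+2h)$ contains a knot with probability tending to one.*

For $h=n^{-\gamma}/2$, the first condition in (2) is exactly WJL's condition $\gamma<1-\alpha$. The second is the signal strength condition missing from their statements.

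The second lemma limits the number of knots.

**Lemma 2.** *Let $\beta$ be piece-wise linear with $K$ change points. With probability tending to one, simultaneously for all $\lambda_0>0$,*
$$(\lambda_0-19)(L+1)\le\lambda_0(K+1).$$

## 3 Counterexamples

Both examples have $p=1$, $X=1$ and $\sigma=1$, with $\alpha\in(0,1)$ arbitrary. They satisfy the hypotheses of WJL, and they are not used in proving Theorems 1 and 2.

### 3.1 A single kink

**Proposition 1.** *If $\beta(u)=|u-1/2|$, then for every $\lambda_0>0$,*
$$\limsup_{n\to\infty}\ \mathrm{pr}\big(L=1,\ |d_1-1/2|<n^{-1/3}\big)<1 .$$

Hence WJL's Theorem 2 fails whenever $1/3\le\gamma<1-\alpha$. Theorem 2 above proves it for every other pair $(\alpha,\gamma)$ in its stated range.

### 3.2 A flat turning point

**Proposition 2.** *For any positive sequence $\delta_n\to0$, there is a convex Lipschitz function $\beta$ with a single turning point $c$ such that, for every $\lambda_0\ge20$,*
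$$\liminf_{n\to\infty}\ \mathrm{pr}\Big(\min_l|d_l-c|<\delta_n\Big)=0 .$$

Taking $\delta_n=1/\log n$ shows that WJL's Theorem 1 fails for every $\gamma>0$. Under continuity alone, the fixed $\delta$ in Theorem 1 cannot be replaced by any prescribed rate.

## 4 Discussion

The consistency of the selected knots follows from two consequences of optimality. The selected scheme is at least as good as its refinement by three nonrandom cuts, which locates the knots. It is also at least as good as the true scheme, which bounds their number. The segment-specific variances are handled in both comparisons by the inequalities $1-1/x\le\log x\le x-1$.

The results concern the global knots with fixed $\lambda_0$, as do the theorems of WJL. They do not cover the choice of $\lambda_0$ by BIC or the predictor-specific refinement. I have not tried to optimize the constant 19, and I do not claim that the exponent $1/(2q+1)$ in Theorem 1 is sharp for every $q$.

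## Appendix: Proofs

### A.1 Proof of Lemma 1

Put $N=nh$ and $\theta=\theta_r(c,h)$. Let $A$ and $B$ be the sets of observations with $u_i$ in $(c-h,c]$ and $(c,c+h]$, respectively, and let
$$\Delta=R(A\cup B)-R(A)-R(B).$$

*Step 1: without a knot, $\Delta$ is small.* Since $N/m\to\infty$, each quarter of $(c-2h,c+2h)$ contains at least $m$ observations with probability tending to one. Suppose that this happens and that the interval contains no knot. All its observations then belong to one selected segment $s$.

Cutting $s$ at $c-h$, $c$ and $c+h$ gives four admissible segments $A',A,B,B'$. Separate fits can only reduce a residual sum of squares, so $R(s)\ge R(A')+R(A\cup B)+R(B')$. Optimality and $\log x\le x-1$ give, with $s'$ running over the four pieces,
$$-3\lambda_0\log n\ \le\ \sum_{s'}|s'|\log\frac{\hat\sigma_{s'}^2}{\hat\sigma_s^2}\ \le\ \frac{\sum_{s'}R(s')-R(s)}{\hat\sigma_s^2}\ \le\ -\frac{\Delta}{\hat\sigma_s^2}.$$
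Since $\hat\sigma_s^2\le\max_iy_i^2$, it follows that
$$\Delta\le3\lambda_0\log n\cdot\max_{i\le n}y_i^2 . \tag{3}$$
The right side is $O_p(\log^2n)$, because the means are bounded and the errors are Gaussian.

*Step 2: $\Delta$ is large.* In this step all data vectors are indexed by $A\cup B$. Put $t_i=(u_i-c)/h$, let $Z$ have rows $(X_i^T,t_iX_i^T)$, and let $P$ be the orthogonal projection onto its column space. Let $Q$ be the projection for separate fits on $A$ and $B$. The two models are nested, so $\Delta=\|(Q-P)y\|^2$. Define
$$v_i=\psi_r(t_i)\,X_i^T\theta/\|\theta\| .$$
Then $Qv=v$, because $\psi_r$ is linear on each half of $[-1,1]$.

By independence and the orthogonality of $\psi_r$ to $1$ and $t$,
$$E(Z^TZ)=N\operatorname{diag}(2\Sigma,\tfrac23\Sigma),\qquad E(Z^Tv)=0,\qquad E(v^Ty)=N\frac{\theta^T\Sigma\theta}{\|\theta\|}\ge\mu N\|\theta\|,$$
where $\mu>0$ is the least eigenvalue of $\Sigma$. Also $E\|v\|^2$ and $E\|y\|^2$ are $O(N)$.

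Every entry of these five random quantities is a sum of $n$ independent terms. Each term vanishes unless $|u_i-c|\le h$ and has bounded second moment given $u_i$. The variances are thus $O(N)$, and by Chebyshev's inequality each quantity is within $O_p(\sqrt N)$ of its mean. In particular
$$\|Pv\|^2=(Z^Tv)^T(Z^TZ)^{-1}(Z^Tv)=O_p(1),$$
and there is a constant $C$ such that $\|v\|,\|y\|\le C\sqrt N$ with probability tending to one. On that event the Cauchy–Schwarz inequality gives
$$C\sqrt{N\Delta}\ \ge\ v^T(Q-P)y\ =\ v^Ty-(Pv)^Ty\ \ge\ \mu N\|\theta\|-O_p(\sqrt N).$$
By (2), $\Delta/\log^2n\to\infty$ in probability. Hence the probability of (3) tends to zero, and so does the probability that the interval contains no knot. ∎

### A.2 Proof of Lemma 2

Rescaling $y$ shifts (1) by a constant, so assume $\sigma=1$. Put $T=\sum_{i=1}^n(\epsilon_i^2-1)$.

The scheme $S^*$ that cuts at the true change points is admissible with probability tending to one. Its segments satisfy $R(s)\le\|\epsilon_s\|^2$, where $\epsilon_s=(\epsilon_i)_{i\in s}$. Thus $\log x\le x-1$ gives
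$$\mathcal L(S^*)\le T+\lambda_0(K+1)\log n. \tag{4}$$

For a lower bound, condition on all the $(X_i,u_i)$ and consider any segment $s$ of size $k\ge m$. Choose a subspace of $\mathbf R^k$ of dimension $2p+1$ that contains the $2p$ regressors and the mean vector on $s$. Let $U$ be the squared distance from $\epsilon_s$ to this subspace, and let $V=\|\epsilon_s\|^2-U$. Then
$$R(s)\ge U,\qquad U\sim\chi^2_{k-2p-1},\qquad V\sim\chi^2_{2p+1}.$$
From $\log x\ge1-1/x$,
$$k\log\hat\sigma_s^2\ \ge\ k-\frac{k^2}{U}\ =\ \sum_{i\in s}(\epsilon_i^2-1)-V-\frac{(U-k)^2}{U}. \tag{5}$$

The chi-square tail bound of Laurent and Massart (2000, Lemma 1) gives
$$\mathrm{pr}\big(|\chi_\nu^2-\nu|\ge2\sqrt{\nu x}+2x\big)\le2e^{-x},\qquad x>0.$$
Apply it with $x=3\log n$ to $U$ and $V$ for each of the at most $n^2$ segments. Since $k\ge n^\alpha$, with probability at least $1-4/n$ we have, uniformly in $s$,
$$V\le\{6+o(1)\}\log n,\qquad |U-k|\le\{1+o(1)\}\sqrt{12k\log n}=o(k).$$
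Hence $V+(U-k)^2/U\le19\log n$ for large $n$. Summing (5) over the selected scheme $\hat S$ gives
$$\mathcal L(\hat S)\ge T+(\lambda_0-19)(L+1)\log n .$$
Comparison with (4) proves the inequality. Neither of the events used depends on $\lambda_0$. ∎

### A.3 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** We may take $\delta$ so small that the intervals $(c_k-\delta,c_k+\delta)$ are disjoint and lie in $(0,1)$. It suffices to find a knot in each. By Definition 1, $\beta$ is not linear on $J=[c_k-\delta/2,c_k+\delta/2]$.

Some dyadic subinterval $[c-h,c+h]$ of $J$, possibly $J$ itself, has $\theta_0(c,h)\neq0$ or $\theta_1(c,h)\neq0$. Suppose otherwise, and let $\ell$ be the least squares linear approximation to $\beta$ on $J$. If $\beta-\ell$ is orthogonal to linear functions on a dyadic interval, then it is orthogonal to all four basis functions there, and hence to linear functions on each half. By induction, $\beta-\ell$ integrates to zero on every dyadic subinterval. Continuity gives $\beta=\ell$ on $J$, a contradiction.

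Lemma 1 applies to this fixed pair $(c,h)$. With probability tending to one, it gives a knot in $(c-2h,c+2h)\subset(c_k-\delta,c_k+\delta)$.

If $c_k$ has order $q'\le q$, take instead $c=c_k$ and $h=n^{-\gamma}/2$. The $j$th coordinate of $\theta_1(c,h)$ is
$$\int_0^1(1-2t)\{\beta_j(c+ht)+\beta_j(c-ht)-2\beta_j(c)\}\,dt=\Big\{\frac{-aq'}{(q'+1)(q'+2)}+o(1)\Big\}h^{q'} .$$
So (2) holds when $\gamma<1-\alpha$ and $(2q+1)\gamma<1$, and Lemma 1 gives a knot within $n^{-\gamma}$ of $c_k$. ∎

**Proof of Theorem 2.** Near $c_k$, the function $\beta$ is a linear function plus $\{a+b(u-c_k)\}\mathbf 1(u>c_k)$, with $(a,b)\ne(0,0)$. For $h=n^{-\gamma}/2$ and large $n$, integration gives
$$\theta_0(c_k,h)=a/2,\qquad\theta_1(c_k,h)=-bh/6 .$$
At a jump $a\neq0$, and (2) holds with $r=0$. At a kink $b\ne0$, and (2) holds with $r=1$ because $\gamma<1/3$. By Lemma 1, with probability tending to one, each of the $K$ disjoint intervals $(c_k-n^{-\gamma},c_k+n^{-\gamma})$ contains a knot.

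By Lemma 2 and $\lambda_0>19(K+2)$, with probability tending to one,
$$L+1\le\frac{\lambda_0(K+1)}{\lambda_0-19}<K+2 .$$
Hence there are no other knots. ∎

### A.4 Proof of Proposition 1

Put $h=n^{-1/3}$ and $z_i=u_i-1/2$. For $|d|\le2h$, let $F(d)$ be the loss (1) of the scheme with segments $\{z_i\le d\}$ and $\{z_i>d\}$. All these schemes are admissible with probability tending to one.

Set $e_i=y_i+z_i$ on the left segment and $e_i=y_i-z_i$ on the right. Replacing $y_i$ by $e_i$ does not change the residuals. Moreover $e_i=\epsilon_i+2|z_i|$ when $z_i$ is between $0$ and $d$, and $e_i=\epsilon_i$ otherwise. For either segment $s$, write $g_i=(1,z_i)^T$ and
$$G=\frac1n\sum_{i\in s}g_ig_i^T,\qquad a=\frac1{\sqrt n}\sum_{i\in s}e_ig_i,\qquad b=\frac1{\sqrt n}\sum_{i\in s}(e_i^2-1).$$
Then $|s|=nG_{11}$ and $R(s)-|s|=\sqrt n\,b-a^TG^{-1}a$.

At $d=0$, both $a$ and $b$ are $O_p(1)$, and $G$ converges in probability to a nonsingular matrix. Moving the cut to $d$ adds or removes $O_p(nh)$ observations, so $G$ changes by $O_p(h)$. Given the $u_i$, the changes in $a$ and $b$ are partial sums of independent terms with means $O(h/\sqrt n)$ and variances $O(1/n)$. By Kolmogorov's maximal inequality, these changes are $O_p(\sqrt n\,h^2+\sqrt h)=o_p(1)$, uniformly in $d$. Expanding the logarithm gives, again uniformly,
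$$|s|\log\hat\sigma_s^2=\sum_{i\in s}(e_i^2-1)-a^TG^{-1}a-\frac{b^2}{2G_{11}}+o_p(1).$$
The second and third terms differ from their values at $d=0$ by $o_p(1)$. Therefore, uniformly in $|d|\le 2h$,
$$F(d)-F(0)=H(d)+o_p(1),\qquad H(d)=4\sum_{z_i\text{ between }0\text{ and }d}\big(z_i^2+|z_i|\epsilon_i\big). \tag{6}$$

By Chebyshev's inequality, $\sum_{|z_i|\le h}z_i^2\to2/3$ and $\tau=\sum_{h<z_i\le2h}z_i^2\to7/3$ in probability. Condition on values of the $u_i$ for which the first sum is at most 1 and $2\le\tau\le3$. Kolmogorov's inequality, applied on each side of $0$, gives $\sup_{|d|\le h}|H(d)|\le4(1+2)=12$ with probability at least $3/4$. Independently, $H(2h)-H(h)\sim N(4\tau,16\tau)$ is below $-25$ with probability at least $\Phi(-7)$, where $\Phi$ is the standard normal distribution function.

When both events occur, $H(2h)<\inf_{|d|\le h}H(d)-1$. By (6), with probability at least $\tfrac34\Phi(-7)-o(1)$, the cut at $2h$ has smaller loss than every cut with $|d|\le h$. This excludes the event $\{L=1,\ |d_1-1/2|<h\}$. ∎

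### A.5 Proof of Proposition 2

The construction follows the usual pattern for arbitrarily slow convergence (compare Devroye, 1982). Each modification of $\beta$ is too small to be noticed at the sample sizes already chosen.

Let $D_n$ be the set of all knots selected for some $\lambda_0\ge20$. Two penalties that select the same number of knots select the same scheme, since both choose the first minimizer of the unpenalized loss among schemes of that size. If $\beta$ is piece-wise linear with $K$ change points, Lemma 2 therefore gives $|D_n|\le\{20(K+1)\}^2$ with probability tending to one. By Fubini's theorem, for any such $\beta$,
$$\int_0^1\mathrm{pr}\{\operatorname{dist}(z,D_n)<2\delta_n\}\,dz\ \le\ 4\delta_n\{20(K+1)\}^2+o(1)\ \to\ 0. \tag{7}$$

Start with $I_1=[1/3,2/3]$, $\eta_1=1$ and $n_0=1$. At stage $j\ge1$, consider the piece-wise linear function
$$\beta^{(j)}(u)=\sum_{i=1}^j\eta_i\operatorname{dist}(u,I_i).$$
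Since $I_j$ has positive length, (7) provides $n_j>n_{j-1}$ and $z_j\in I_j$ such that the event
$$E_j=\{\operatorname{dist}(z_j,D_{n_j})<2\delta_{n_j}\}$$
has probability below $1/j$ under $\beta^{(j)}$. Choose a closed interval $I_{j+1}\subset I_j$ that contains $z_j$ and has length in $(0,\delta_{n_j}]$. Put $\eta_{j+1}=2^{-j}/n_j$.

The intervals shrink to a point $c$, and $\beta=\lim_j\beta^{(j)}$ is convex and Lipschitz. It vanishes at $c$ and is positive elsewhere. By convexity it is strictly decreasing before $c$ and strictly increasing after $c$, so $c$ is its only turning point.

Since $\sup|\beta-\beta^{(j)}|\le1/n_j$, the Kullback–Leibler divergence between the two laws of a sample of size $n_j$ is at most $1/(2n_j)$. Pinsker's inequality, $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$, bounds their total variation distance by $n_j^{-1/2}$. Finally $|c-z_j|\le\delta_{n_j}$, so under $\beta$,
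$$\mathrm{pr}\{\operatorname{dist}(c,D_{n_j})<\delta_{n_j}\}\le\mathrm{pr}(E_j)\le1/j+n_j^{-1/2}\to0 .$$
The set $D_{n_j}$ contains the knots for every $\lambda_0\ge20$, which proves the proposition. ∎
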